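# On the Burden of Equalizing Conformal Prediction Sets Beyond Their Means

Claude

*Autonomous unpublished manuscript*

## Abstract

A person who receives a conformal prediction set is affected by its size and by whether it contains the true label. Equalized Coverage and Equalized Set Size match the means of these two quantities across groups. We ask how large the sets must become when more than the means is matched, and determine the worst case over all randomized policies with $K$ groups and $L$ labels. First, equalizing $m$ further statistics of set size multiplies the expected number of false labels by $(1+o(1))\,n(1-L^{-1/n})$, where $n=\min\{K,m+1\}$. The whole size distribution therefore costs a factor of order $\min\{K,\log L\}$. Second, a single statistic that couples size with coverage can force sets of order $\sqrt L$, already for two groups. Sets of this order suffice to equalize the entire joint law for any number of groups. Third, we determine both costs under approximate fairness, and give a condition under which the square root disappears.

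## 1 Introduction

Conformal prediction (CP) [1] turns a classifier into a rule that returns a set $C$ of candidate labels, containing the true label $Y$ with a prescribed probability $1-\alpha$. Two features of this output matter to its user: the size $N=|C|$ and the coverage indicator $B=\mathbf 1\{Y\in C\}$. Equalized Coverage [2] asks that $B$ have the same mean in every group, and Equalized Set Size [3] asks the same of $N$. Gao et al. [4] showed that one threshold per group on a fixed score generally cannot deliver both.

The case for Equalized Set Size rests on downstream outcomes, and these need not be linear in $N$ and $B$. For example, a system may send every set with more than $k$ labels to an expert. Two groups with equal coverage and equal mean size can then be deferred at different rates, and their accepted sets can differ in reliability. Every outcome of the form $u(N,B)$ has equal group means exactly when $(N,B)$ has the same law in every group. This leads to our question: *how large must prediction sets be if the groups are to agree in more than the two means?*

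Suppose each group alone can reach coverage $1-\alpha$ with mean size $\lambda$. Let $w=\lambda-(1-\alpha)$ be the corresponding expected number of false labels. We prove the following.

- **Criteria based on size are cheap.** Each one costs at most $w$ more labels, and the total extra cost saturates at about $w\ln L$. We find the worst case with its exact leading constant, uniformly in the numbers of groups and criteria.
- **One coupled criterion can be expensive.** Equalizing the reliability of a single deferral rule costs order $\sqrt L$ in the worst case, with a constant that is sharp as $\alpha\to0$. In the same limit, the worst-case cost of equalizing the whole law of $(N,B)$ is at most twice as large.
- **The separation survives approximation.** With tolerance $\delta$, the two rates become $\min\{K,\ln L,\ln(1/\delta)\}$ and $\min\{\sqrt L,1/\delta\}$. We also show that the square root requires a group whose conditional coverage is nearly, but not exactly, constant.

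Section 2 discusses earlier work. Section 3 treats criteria based on size, and Section 4 treats coupled criteria. Section 5 evaluates the bounds in an example, and Section 6 states their limitations. Proofs are in Appendix B.

## 2 Related Work

Romano et al. [2] introduced **Equalized Coverage**. Cresswell et al. [3] found in human experiments that enforcing it can increase disparate impact, and proposed **Equalized Set Size**. Liu et al. [5] support this proposal with a downstream evaluation. The closest work to ours is [4], which bounds from below the distortion in one mean caused by equalizing the other through thresholds. Its sequel [6] studies the same means within finer strata. Tasar [7] studies the tension between coverage parity and deferral parity in a binary task. Jones et al. [8] show that abstention can widen accuracy gaps between groups, and Angelopoulos et al. [9] use coverage stratified by size as a diagnostic. Cohen et al. [10] equalize the inclusion probability of each label, which is a different constraint. The classical impossibility theorems [11, 12] concern point predictions and risk scores. For sets, all our criteria can be met by an uninformative policy, so the issue is their price. We know of no earlier nontrivial worst-case bound, in terms of $K$ or $L$, on the price of equalizing the law of $N$ or of $(N,B)$.

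Several of our tools are borrowed. Mixing a predictor with an uninformative one to equalize rates is the device of Hardt et al. [13] and Pleiss et al. [14]. It already reconciles the two means at the population level, and we do not claim that observation as new. Matching distributions through their quantiles is standard in fair regression [15]. We use an upper envelope instead of a barycenter, because enlarging a set cannot reduce coverage. The rectangle calculation in Lemma 2 resembles the equal-revenue calculation of auction theory. The pairing in Theorem 3 adapts the classical decomposition of a centered law into two-point laws.

## 3 Size Criteria and the Logarithmic Burden

We first define the burden of a family of criteria. We then ask how it grows as statistics of set size are added to the family.

### 3.1 Policies and Fairness Criteria

Fix $\alpha\in(0,1/2]$ and $\lambda>1$, and write
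$$a:=1-\alpha,\qquad w:=\lambda-a.$$
The label space is $\mathcal Y=[L]=\{1,\dots,L\}$. A *population* $P=(P_1,\dots,P_K)$ lists the law of $(X,Y)$ in each of $K$ disjoint groups. As in [4], the group is observed. We write $\mathbb E_g$ and $\mathbb P_g$ for expectation and probability in group $g$.

A *policy* draws a set $C\subseteq\mathcal Y$ from $X$, the group, and independent randomness. This covers every score and every threshold rule. It also covers procedures trained and calibrated on independent data, since the data can be counted as part of the randomness.

Let $\mathcal P$ be the class of populations in which each group admits a *base policy* with $\mathbb E_gB\ge a$ and $\mathbb E_gN\le\lambda$. Group-wise conformal sets of mean size at most $\lambda$ are one example of a base policy.

**Definition 1.** A *criterion* is a real function $u(N,B)$. It is a *size criterion* if it depends only on $N$. Given a family $\mathcal U$ of criteria, a policy is *$\mathcal U$-fair* if

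1. $\mathbb E_gB=a$ for every $g$;
2. $\mathbb E_gN$ is the same for every $g$;
3. for each $u\in\mathcal U$, $\mathbb E_gu(N,B)$ is the same for every $g$.

The *burden* $M(P;\mathcal U)$ is the infimum of the common mean size over $\mathcal U$-fair policies.

The case $\mathcal U=\varnothing$ is the pair of requirements studied in [4]. The family $\mathcal U_{\rm size}$ of all size criteria equalizes the law of $N$. The family $\mathcal U_{\rm joint}$ of all criteria equalizes the law of $(N,B)$.

The *trivial policy* returns $\mathcal Y$ with probability $a$ and $\varnothing$ otherwise. It is fair for every family, so $M(P;\mathcal U)\le aL$.

### 3.2 Levelling and the Size Envelope

To *pad* a set is to add labels to it. Padding can overshoot the target coverage, and the first lemma removes the excess without changing sizes.

**Lemma 1** (Levelling). *Suppose $\mathbb E_gB\ge a$ and $\mathbb E_gN\le aL$. Replacing $C$, with a suitable probability, by a uniformly random set of the same size makes the coverage of group $g$ exactly $a$.*

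For $Q\ge1$, define
$$\Lambda_n(Q):=n\bigl(1-Q^{-1/n}\bigr),\qquad \Gamma_n(Q):=\min\{n,\,2+\Lambda_n(Q)\}.$$
The quantity $\Lambda_n(Q)$ has order $\min\{n,\ln Q\}$. The ratio $\Gamma_n(Q)/\Lambda_n(Q)$ tends to $1$ as $Q\to\infty$, uniformly in $n$ (Appendix A.1).

**Lemma 2** (Size envelope). *Let $v>0$ and let $1\le Q\le L$ be an integer. Suppose that in each of $n$ groups a policy satisfies $N\le Q$, $\mathbb P_g(N\ge1)\ge a$ and $\mathbb E_gN\le a+v$. Then the sets can be padded to a common size law with mean at most $a+v\Gamma_n(Q)$. Within each group, the new size is drawn from the old size and fresh randomness only.*

### 3.3 The Cost of Each Additional Size Criterion

**Theorem 1** (Burden of size criteria). *Let $m\in\{0,1,\dots\}\cup\{\infty\}$ and $n=\min\{K,m+1\}$.*

**(i)** *For every $P\in\mathcal P$ and every family $\mathcal U$ of at most $m$ size criteria,*
$$M(P;\mathcal U)\le a+w\,\Gamma_n(L).$$

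**(ii)** *As $L\to\infty$ with $\alpha$ and $\lambda$ fixed, the supremum over such $P$ and $\mathcal U$ satisfies*
$$\sup M(P;\mathcal U)=a+(1+o(1))\,w\,n\bigl(1-L^{-1/n}\bigr),$$
*uniformly in $K$ and $m$.*

**Take-away.** Matching the two means costs nothing beyond the size needed by the hardest group. Each further size criterion can cost another $w$ labels, until the number of groups or the logarithm of the number of labels becomes the limit.

Taking $m=\infty$ gives the cost of the full size law.

**Corollary 1** (Equalized size distribution). *For fixed $K$, $\sup_{P\in\mathcal P}M(P;\mathcal U_{\rm size})\to a+Kw$ as $L\to\infty$. If instead $K/\ln L\to\infty$, the supremum is $(1+o(1))\,w\ln L$.*

In the extremal population, each group spends its false labels on sets of a different order of magnitude. A common size law makes every group pay for all these scales.

## 4 Coupled Criteria and the Square-Root Burden

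We now allow criteria that depend on size and coverage together. The bound $a+Kw$ then fails by a factor that grows with $L$.

### 4.1 Deferral Parity versus Set Size

Consider the rule that accepts a set if $N\le k$ and defers it otherwise. The family
$$\mathcal U_k:=\bigl\{\mathbf 1\{N\le k\},\ B\,\mathbf 1\{N\le k\}\bigr\}$$
requires equal deferral rates and equal coverage among accepted cases. A weaker requirement is parity of the single criterion
$$u_k(N,B):=(B-a)\,\mathbf 1\{N\le k\}.$$
Suppose an accepted case succeeds when it is covered, and a deferred case succeeds with the nominal probability $a$. Then $a+\mathbb E_gu_k$ is the overall success rate in group $g$.

**Theorem 2** (Burden of one deferral rule). *There is a constant $\kappa(\alpha)\ge1/22$, with $\kappa(\alpha)\to1$ as $\alpha\to0$, such that the following holds. If $K\ge2$, $L\ge(\lambda-1)/\alpha^2$, and $1\le k\le L/2$ is an integer, then*
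$$\kappa(\alpha)\min\Bigl\{k,\frac{(\lambda-1)L}{k}\Bigr\}
\le\sup_{P\in\mathcal P}M(P;\{u_k\})
\le\sup_{P\in\mathcal P}M(P;\mathcal U_k)
\le\lambda+1+\min\Bigl\{k,\frac{wL}{k}\Bigr\}.$$

**Take-away.** The worst cut-off has order $\sqrt L$, and so does its cost. Since $w=\lambda-1+\alpha$, that cost is asymptotic to $\sqrt{(\lambda-1)L}$ when $L\to\infty$ and then $\alpha\to0$.

The lower bound uses two groups. In the first, all cases are equally reliable, so accepted sets cannot cover much more often than $a$. The second has a small fraction $\varepsilon\approx(\lambda-1)/k$ of ambiguous cases, and its remaining cases are slightly more reliable than $a$. Accepting the ambiguous cases loses coverage. Deferring them makes the accepted cases more reliable than those of the first group. The proof shows that any repair costs about as much as one of two crude ones: giving the ambiguous cases the full label set, at cost $\varepsilon L$, or deferring everything, at cost $k$.

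Adding every other criterion does not change the order of the worst case.

**Corollary 2** (Equalized joint law). *If $K\ge2$ and $L\ge(\lambda-1)/\alpha^2$, then*
$$\kappa(\alpha)\Bigl(\sqrt{(\lambda-1)L}-1\Bigr)\le\sup_{P\in\mathcal P}M(P;\mathcal U_{\rm joint})\le1+2\sqrt{wL}.$$
*The upper bound is achieved by a policy that uses only two set sizes.*

**Take-away.** All outcomes determined by size and coverage can be equalized at once with sets of order $\sqrt L$, however many groups there are. No score or calibration method improves this order in general.

### 4.2 Quantitative Bounds under Varying Reliability and Approximate Fairness

The hard population above has almost constant reliability within each group. This feature is essential. Take a base policy with coverage exactly $a$ in every group, and define
$$\pi:=\mathbb P_g(Y\in C\mid X,C),\qquad \rho_g:=\mathbb E_g(\pi-a)_+=\tfrac12\,\mathbb E_g|\pi-a|.$$

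**Theorem 3** (Varying reliability removes the square root). *Let $\rho>0$. If every group has either $\rho_g=0$ or $\rho_g\ge\rho$, then*
$$M(P;\mathcal U_{\rm joint})\le\lambda\,(1+1/\rho)\,\Gamma_K(L).$$

**Take-away.** Variation within a group helps to equalize groups, because reliable cases can offset unreliable ones at the same set size. For fixed $\rho$, the bound for the joint law has the same order as the bound for the size law.

Finally, we relax exact equality. For $\delta>0$, consider policies with $|\mathbb E_gB-a|\le\delta$ for all $g$, whose group-wise laws of $N$ are pairwise within total variation distance $\delta$. Let $M^\delta_{\rm size}(P)$ be the infimum of $\max_g\mathbb E_gN$ over these policies. Define $M^\delta_{\rm joint}(P)$ in the same way from the laws of $(N,B)$.

**Theorem 4** (Approximate fairness). *Fix $\alpha$ and $\lambda$.*

**(i)** *As $Q:=\min\{L,1/\delta\}\to\infty$, uniformly in $K$,*
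$$\sup_{P\in\mathcal P}M^\delta_{\rm size}(P)=a+(1+o(1))\,w\,\Lambda_K(Q).$$

**(ii)** *As $R:=\min\{\sqrt L,1/\delta\}\to\infty$, uniformly in $K\ge2$,*
$$\sup_{P\in\mathcal P}M^\delta_{\rm joint}(P)=\Theta(R).$$

**Take-away.** With many labels, precision $\delta$ costs at most order $\ln(1/\delta)$ for the size law, but can cost order $1/\delta$ for the joint law.

## 5 Numerical Illustration

The table evaluates the bounds at $\alpha=0.1$, $\lambda=3$, $K=2$ and $L=10^5$, the scale of a language-model vocabulary. The lower bounds use $\kappa(0.1)\ge1/5$, obtained from (6) in Appendix B with $\gamma=1/2$ and $c=0.68$.

| Equalized, in addition to coverage | Worst-case mean set size |
|---|---|
| Mean size | at most $3$ |
| Law of $N$ | at most $5.1$ |
| Mean size and $u_k$, with $k=447$ | between $89$ and $451$ |
| Law of $(N,B)$ | between $89$ and $918$ |

The trivial policy has mean size $90{,}000$ in this setting.

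## 6 Conclusion

We determined how the worst-case size of fair prediction sets depends on what is equalized. The two means can be matched at the size needed by the hardest group. The size distribution costs a factor of order $\min\{K,\log L\}$. One criterion that couples size with coverage can cost order $\sqrt L$, and all such criteria together cost no more in order.

The lower bounds apply to the marginal guarantees of every data-driven procedure. They remain valid if coverage is only required to be at least $1-\alpha$. The upper bounds are population statements: they use probabilities that would have to be estimated, and they sometimes degrade a set on purpose. Appendix A.2 shows that such degradation cannot be avoided in general. Our results concern the worst case, and we have not measured these burdens on real data. The leading constant for the joint law also remains open. As $\alpha\to0$, Corollary 2 locates it within a factor of two.

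## References

[1] V. Vovk, A. Gammerman, and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

[2] Y. Romano, R. F. Barber, C. Sabatti, and E. J. Candès. With malice toward none: Assessing uncertainty via equalized coverage. *Harvard Data Science Review*, 2020.

[3] J. C. Cresswell, B. Kumar, Y. Sui, and M. Belbahri. Conformal prediction sets can cause disparate impact. *ICLR*, 2025.

[4] Z. Gao, P. Liu, A. Y. Yang, M. Belbahri, J. C. Cresswell, and M. Asgharian. On the burden of achieving fairness in conformal prediction. arXiv:2605.14260, 2026.

[5] P. Liu, Z. Yu, M. Belbahri, A. Charpentier, M. Asgharian, and J. C. Cresswell. Beyond procedure: Substantive fairness in conformal prediction. *ICML*, 2026. arXiv:2602.16794.

[6] Z. Gao, P. Liu, A. Y. Yang, M. Belbahri, J. C. Cresswell, and M. Asgharian. Tilted Mondrian: Triage and mitigation of fine-grained disparities in conformal prediction. arXiv:2610.24813, 2026.

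[7] Tasar. Preprint on the coverage–deferral trade-off in human-in-the-loop conformal prediction, 2025. Cited as described in [4, 5].

[8] E. Jones, S. Sagawa, P. W. Koh, A. Kumar, and P. Liang. Selective classification can magnify disparities across groups. *ICLR*, 2021.

[9] A. N. Angelopoulos, S. Bates, J. Malik, and M. I. Jordan. Uncertainty sets for image classifiers using conformal prediction. *ICLR*, 2021.

[10] E. Cohen, C. Denis, and M. Hebiri. Set to be fair: Demographic parity constraints for set-valued classification. arXiv:2510.04926, 2025.

[11] A. Chouldechova. Fair prediction with disparate impact. *Big Data*, 2017.

[12] J. Kleinberg, S. Mullainathan, and M. Raghavan. Inherent trade-offs in the fair determination of risk scores. *ITCS*, 2017.

[13] M. Hardt, E. Price, and N. Srebro. Equality of opportunity in supervised learning. *NeurIPS*, 2016.

[14] G. Pleiss, M. Raghavan, F. Wu, J. Kleinberg, and K. Q. Weinberger. On fairness and calibration. *NeurIPS*, 2017.

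[15] E. Chzhen, C. Denis, M. Hebiri, L. Oneto, and M. Pontil. Fair regression with Wasserstein barycenters. *NeurIPS*, 2020.

[16] J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

## Appendix A: Technical Discussion

### A.1 Properties of the Envelope Factor

Put $\ell=\ln Q>0$, so that $\Lambda_n(Q)=\int_0^\ell e^{-x/n}\,dx$. This formula also defines $\Lambda_n$ for real $n>0$, and gives three facts.

- **(F1)** $\Lambda_n(Q)$ increases with $n$, and $\ell-\ell^2/(2n)\le\Lambda_n(Q)\le\min\{n,\ell\}$.
- **(F2)** $\Lambda_n$ is increasing and concave in $\ell$, and vanishes at $\ell=0$. Hence, for $Q'>1$, the ratio $\Lambda_n(Q')/\Lambda_n(Q)$ lies between $1$ and $\ln Q'/\ln Q$.
- **(F3)** $\Gamma_n(Q)/\Lambda_n(Q)\to1$ as $Q\to\infty$, uniformly in $n$. The ratio is at least $1$ by (F1). If $n\le\sqrt\ell$, then $\Lambda_n(Q)\ge n(1-e^{-\sqrt\ell})$. Otherwise $\Lambda_n(Q)\ge\sqrt\ell\,(1-e^{-\sqrt\ell})$, which tends to infinity.

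### A.2 Why Levelling Is Needed

Suppose a policy may choose the size in any way, but must return the most probable labels of that size. Let one group have a deterministic label. In that group $B=\mathbf 1\{N\ge1\}$, so exact coverage forces $\mathbb P(N=0)=\alpha$. A common size law imposes the same value on every group.

Let a second group give every label positive conditional probability. It can reach coverage $a$ only if almost every nonempty set is $\mathcal Y$. Thus, among such policies, only the trivial one is $\mathcal U_{\rm size}$-fair for this population.

## Appendix B: Proofs of Theoretical Results

We use three conventions.

- If an upper bound to be proved is at least $aL$, the trivial policy proves it. We therefore assume that it is below $aL$.
- A population with fewer than $K$ groups is extended by duplicating a group.
- All auxiliary random choices use fresh randomness.

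A base policy has $\mathbb P_g(N\ge1)\ge\mathbb E_gB\ge a$. Hence, for every integer $k\ge1$,
$$\mathbb E_g(N-1)_+\le w,\qquad \mathbb P_g(N>k)\le w/k.\tag{1}$$

### Proof of Lemma 1

A uniformly random set of size $N$ contains $Y$ with probability $N/L$. Replacement with probability $\theta$ therefore gives coverage $(1-\theta)\mathbb E_gB+\theta\,\mathbb E_gN/L$. This is at least $a$ at $\theta=0$ and at most $a$ at $\theta=1$. ∎

### Proof of Lemma 2

Let $T_g(j)=\mathbb P_g(N\ge j)$ and $T^*(j)=\max_gT_g(j)$. Then $T^*$ is the tail function of a law on $\{0,\dots,Q\}$ that stochastically dominates each group's size law. In each group, take a coupling $(N,N^*)$ in which $N^*\ge N$ and $N^*$ has this law. Draw $N^*$ conditionally on $N$, and pad to that size. The common mean is $\sum_{j=1}^QT^*(j)$.

For each $g$, the numbers $T_g(1)-a,\,T_g(2),\dots,T_g(Q)$ are nonnegative and sum to at most $v$. Bounding maxima by sums shows that the mean is at most $a+nv$.

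We also have $T^*(1)\le a+v$. It remains to prove
$$\sum_{j=2}^QT^*(j)\le v\bigl(1+\Lambda_n(Q)\bigr).$$
This is immediate if $Q=1$ or $n=1$, so assume $Q,n\ge2$.

For $1\le b<Q$, let $e_b$ be the sequence $e_b(i)=(v/b)\mathbf 1\{i\le b\}$, indexed by $1\le i<Q$. Put $z_g(i)=T_g(i+1)$, with $z_g(Q)=0$. Then
$$z_g=\sum_{b=1}^{Q-1}\frac{b\,(z_g(b)-z_g(b+1))}{v}\,e_b.$$
The coefficients are nonnegative and sum to at most $1$. So $z_g$ is dominated by a convex combination of the $e_b$.

The function $\sum_i\max_gz_g(i)$ is monotone and convex in each $z_g$. It is therefore at most its largest value on tuples $(e_{b_1},\dots,e_{b_n})$. If $1\le b_1\le\dots\le b_n<Q$, that value is
$$v+v\sum_{i=2}^n\Bigl(1-\frac{b_{i-1}}{b_i}\Bigr).$$
The $n-1$ ratios have product at least $1/Q$. By the arithmetic–geometric mean inequality, the value is at most $v(1+\Lambda_{n-1}(Q))$. Now apply (F1). ∎

### Proof of Theorem 1

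**Part (i).** Let $t=a+w\Gamma_n(L)<aL$, and consider any $n$ groups. Apply Lemma 2 to their base policies with $v=w$ and $Q=L$, and then apply Lemma 1. These groups now have coverage $a$ and a common size law with mean at most $t$. Mixing with the trivial policy, with the same probability in each group, raises the mean to exactly $t$. It preserves coverage and equality of the size laws. If $n=K$, this proves the claim.

Otherwise $m$ is finite and $n=m+1<K$. Write $\mathcal U=\{f_1,\dots,f_m\}$, adding zero functions if necessary. Define
$$F_g=\bigl\{(\mathbb E_gf_1(N),\dots,\mathbb E_gf_m(N)):\ \text{policies with }\mathbb E_gB=a,\ \mathbb E_gN=t\bigr\}\subseteq\mathbb R^m.$$
Each $F_g$ is convex, because policies can be mixed. By the previous paragraph, any $m+1$ of these sets have a common point.

Helly's theorem [16] states that a finite family of convex sets in $\mathbb R^m$ has a common point whenever every $m+1$ of them do. (For $m=0$ this only says that the sets are nonempty.) Choose a point common to all $F_g$, and in each group a policy that realizes it. The resulting policy is $\mathcal U$-fair with mean size $t$.

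**Part (ii).** The upper bound follows from (i) and (F3). The lower bound is the case $Q=L$, $\delta=0$ of the next lemma, since $n\le K$ and $n-1\le m$. ∎

**Lemma 3** (Separated scales). *Let $Q$ be sufficiently large, $L\ge Q$, $0\le\delta\le1/Q$, and $n\ge1$. There are at most $n$ groups, each admitting a base policy, and at most $n-1$ size criteria with values in $[0,1]$, with the following property. If a policy has coverage at least $a-\delta$ in every group, and the group means of each criterion differ by at most $\delta$, then*
$$t:=\max_g\mathbb E_gN\ \ge\ a+(1-o(1))\,w\Lambda_n(Q).$$
*The term $o(1)$ depends only on $Q,\alpha,\lambda$ and vanishes as $Q\to\infty$.*

*Proof.* Put $\ell=\ln Q$, $n'=\min\{n,\lfloor\ell^2\rfloor\}$ and $Q'=Q/\ell^9$. Define
$$s_i=\bigl\lceil \ell^4\,(Q')^{i/n'}\bigr\rceil,\qquad i=0,\dots,n'.$$
For large $Q$ we have $Q'>1$, $w/s_0\le a$, and $s_0\le\dots\le s_{n'}\le2Q/\ell^5\le L$.

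*The groups.* In group $i\in[n']$, the covariate reveals which of three cases holds:

- with probability $\alpha$, $Y$ is uniform on $\mathcal Y$;
- with probability $w/s_i$, $Y$ is uniform on $[s_i]$ (call this event $A_i$);
- otherwise, $Y=1$.

Returning $\varnothing$, $[s_i]$ and $\{1\}$ in these cases gives coverage $a$ and mean size at most $a+w$. So each group has a base policy.

*The criteria.* For $i\in[n']$, let
$$r_i(N)=\min\{(N-s_{i-1})_+,\ s_i-s_{i-1}\}.$$
The criteria are $r_i/s_i$ for $2\le i\le n'$.

*The cost of one scale.* In the three cases, the conditional coverage is at most $N/L$, $\min\{1,N/s_i\}$ and $1$, respectively. Therefore
$$a-\delta\le\mathbb E_iB\le a+t/L-\mathbb E_i\bigl[(1-N/s_i)_+\mathbf 1_{A_i}\bigr].$$
We have $r_i\ge0$ and $r_i(N)\ge s_i-s_{i-1}-(s_i-N)_+$. Restricting the expectation to $A_i$ gives
$$\mathbb E_ir_i(N)\ge w\Bigl(1-\frac{s_{i-1}}{s_i}\Bigr)-s_i\Bigl(\delta+\frac tL\Bigr).$$

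*Adding the scales.* The hypothesis gives $\mathbb E_1r_i\ge\mathbb E_ir_i-s_i\delta$ for every $i\in[n']$. Also, $N\ge\mathbf 1\{N\ge1\}+\sum_ir_i(N)$ and $\mathbb P_1(N\ge1)\ge a-\delta$. Hence
$$t\ge a-\delta+w\sum_{i=1}^{n'}\Bigl(1-\frac{s_{i-1}}{s_i}\Bigr)-\Bigl(2\delta+\frac tL\Bigr)\sum_{i=1}^{n'}s_i.$$
Here $s_{i-1}/s_i\le(Q')^{-1/n'}+\ell^{-4}$, $\sum_is_i\le2Q/\ell^3$, and $2\delta+t/L\le(2+t)/Q$. It follows that
$$(1+2\ell^{-3})\,t\ge a+w\Lambda_{n'}(Q')-o(1).$$

By (F2), $\Lambda_{n'}(Q')\ge(1-9\ln\ell/\ell)\,\Lambda_{n'}(Q)$. If $n'<n$, then (F1) gives $\Lambda_{n'}(Q)\ge\ell-1\ge(1-1/\ell)\Lambda_n(Q)$. Finally, $\Lambda_n(Q)\ge1-1/Q$, so the additive errors can be absorbed into the factor $1-o(1)$. ∎

### Proof of Theorem 2

The middle inequality holds because $u_k$ is a linear combination of the two members of $\mathcal U_k$.

**Upper bound.** We give two constructions, both starting from base policies.

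*Deferring everything.* We prove $M(P;\mathcal U_k)\le t:=k+1+w$, assuming $t<aL$. Pad each set to size $\max\{N,k+1\}$. By (1), the mean size is at most $t$. Replace the set by $\mathcal Y$ with a group-specific probability that makes the mean exactly $t$, and apply Lemma 1. Every set has more than $k$ labels, so both criteria vanish in every group. Note that $t\le\lambda+1+k$.

*Deferring only full sets.* We prove $M(P;\mathcal U_k)\le\lambda+wL/k$, assuming this is below $aL$. Put $p=w/k$, so that $p<a$.

1. Replace every set with $N>k$ by $\mathcal Y$. By (1), this affects a fraction at most $p$ of each group.
2. Replace the remaining sets by $\mathcal Y$ with a group-specific probability, so that $\mathbb P_g(N=L)=p$. All other sets have size at most $k<L$.
3. Let $b_g=\mathbb E_g[N\mathbf 1\{N\le k\}]$, so that $b_g\le\min\{\lambda,(1-p)k\}$. Pad accepted sets to size $k$ with a group-specific probability that raises $b_g$ to $\max_hb_h$.

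Coverage has not decreased, and the common mean size is at most $\lambda+pL<aL$. Apply Lemma 1. Deferred sets are still full, so every group has $\mathbb P_g(N\le k)=1-p$ and $\mathbb E_g[B\mathbf 1\{N\le k\}]=a-p$.

The lower bound rests on the following lemma, which includes a tolerance for later use.

**Lemma 4** (Two-group obstruction). *Let $1\le k<s\le L$ be integers. Let $0<c<a$ and $0<\varepsilon\le\alpha$, with $\varepsilon(s-1)\le\lambda-1$. Put $d=a-c$ and $\eta=1-k/s$. There are two groups, each admitting a base policy, with the following property. If $\delta\ge0$ and a policy satisfies*
$$\mathbb E_1N\le t,\qquad\mathbb E_2N\le t,\qquad \mathbb E_2B\ge a-\delta,\qquad \mathbb E_2u_k\le\mathbb E_1u_k+\delta,$$
*then*
$$\varepsilon\le t\max\Bigl\{\frac1L,\frac{\varepsilon}{(1-\varepsilon)k}\Bigr\}+\frac tL\Bigl(\frac{2\alpha}d+\frac{1-c}{c\eta}\Bigr)+\delta\Bigl(\frac2d+\frac1{c\eta}\Bigr).\tag{2}$$

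*Proof.* Let $\tau=\varepsilon d/(1-\varepsilon)$. Since $d\le a\le1-\varepsilon$, we have $\tau\le\varepsilon\le\alpha$.

In group 1 the covariate is constant. With probability $a$ we set $Y=1$, and otherwise we draw $Y$ uniformly from $\mathcal Y$. In group 2 the covariate takes two values:

- *Ambiguous*, with probability $\varepsilon$. With probability $c$ we draw $Y$ uniformly from $[s]$, and otherwise uniformly from $\mathcal Y$.
- *Routine*, with probability $1-\varepsilon$. With probability $a+\tau$ we set $Y=1$, and otherwise we draw it uniformly from $\mathcal Y$.

Return $[s]$ on ambiguous cases and $\{1\}$ on all others. Since $\varepsilon c+(1-\varepsilon)(a+\tau)=a$, coverage is at least $a$ in both groups. The mean size is at most $1+\varepsilon(s-1)\le\lambda$. So this is a base policy.

Now take a policy as in the statement. In group 1, $\mathbb E_1[B-a\mid X,C]\le\alpha N/L$. Hence $\mathbb E_1u_k\le\alpha t/L$. In group 2, using $1-c=d+\alpha$,
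$$\mathbb E_2[B-a\mid X,C]\le
\begin{cases}
\tau+\alpha N/L,&\text{routine},\\
-d-c\eta\,\mathbf 1\{N\le k\}+(d+\alpha)N/L,&\text{ambiguous}.
\end{cases}\tag{3}$$
Define
$$x=\mathbb P_2(\text{routine},\,N>k),\qquad h=\mathbb P_2(\text{ambiguous},\,N\le k),\qquad y=\frac{\mathbb E_2[N\mathbf 1\{\text{ambiguous}\}]}{L}.$$
Then $kx+Ly\le t$.

First average (3) over all of group 2. The terms $(1-\varepsilon)\tau$ and $-\varepsilon d$ cancel, leaving $-\delta\le-c\eta h+dy+\alpha t/L$. Since $y\le t/L$,
$$h\le\frac{(1-c)t/L+\delta}{c\eta}.\tag{4}$$

Next, the hypotheses give
$$\mathbb E_2[(B-a)\mathbf 1\{N>k\}]=(\mathbb E_2B-a)-\mathbb E_2u_k\ge-2\delta-\alpha t/L.$$
By (3), the same expectation is at most $\tau x-d(\varepsilon-h)+dy+\alpha t/L$. Dividing by $d$ gives
$$\varepsilon-h\le\frac{\varepsilon x}{1-\varepsilon}+y+\frac{2\alpha t}{dL}+\frac{2\delta}{d}.\tag{5}$$
Because $kx+Ly\le t$, the first two terms on the right of (5) sum to at most the first term on the right of (2). Adding (4) and (5) proves the lemma. ∎

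**Lower bound.** Let $\mu=\min\{k/L,(\lambda-1)/k\}$. Then $\mu\le\sqrt{(\lambda-1)/L}\le\alpha$. For $\gamma\in[\alpha,1]$ and $c\in(0,a)$, set
$$s=\lceil(1+\gamma)k\rceil,\qquad\varepsilon=\frac{\mu}{1+\gamma}.$$
We have $k<s\le2k\le L$ and $\varepsilon(s-1)\le\mu k\le\lambda-1$, so Lemma 4 applies. Moreover,
$$\eta\ge\frac{\gamma}{1+\gamma},\qquad\frac{\varepsilon}{1-\varepsilon}=\frac{\mu}{1+\gamma-\mu}\le\mu\le\frac kL.$$
Thus the maximum in (2) equals $1/L$. Taking $\delta=0$, every $\{u_k\}$-fair policy has mean size at least $\kappa_{\gamma,c}\,\mu L$, where
$$\kappa_{\gamma,c}^{-1}=(1+\gamma)\Bigl(1+\frac{2\alpha}{a-c}+\frac{(1-c)(1+\gamma)}{c\gamma}\Bigr).\tag{6}$$

Define $\kappa(\alpha)=\sup_{\gamma,c}\kappa_{\gamma,c}\le1$. For $\gamma=1$ and $c=a/2\ge1/4$, the right side of (6) is at most $2(1+4+6)=22$. For small $\alpha$, the choice $\gamma=\alpha^{1/3}$ and $c=a-\alpha^{2/3}$ makes it $1+O(\alpha^{1/3})$. ∎

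### Proof of Corollary 2

For the lower bound, take $k=\lfloor\sqrt{(\lambda-1)L}\rfloor$. If $k=0$, there is nothing to prove. Otherwise $1\le k\le\alpha L\le L/2$, and Theorem 2 gives the lower bound $\kappa(\alpha)k$.

For the upper bound, take $k=\lceil\sqrt{wL}\rceil$ and $p=w/k$. Then $k+pL\le1+2\sqrt{wL}<aL$, so $k<L$ and $p<a$. Perform steps 1 and 2 of the second construction in the proof of Theorem 2. Pad every set other than $\mathcal Y$ to size exactly $k$, and apply Lemma 1.

In every group, $(N,B)$ now equals $(L,1)$, $(k,1)$ and $(k,0)$ with probabilities $p$, $a-p$ and $\alpha$. The mean size is at most $k+pL$. Both this policy and the trivial one use only two sizes. ∎

### Proof of Theorem 3

*Step 1: coverage at every size.* We pad the base policy in each group so that
$$\mathbb E_g[(B-a)\mathbf 1\{N=j\}]\ge0\quad\text{for all }j,\qquad \mathbb E_gN\le\lambda(1+1/\rho).\tag{7}$$
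If $\rho_g=0$, then $\pi=a$ almost surely, and no padding is needed. Otherwise define
$$\nu_+(j)=\frac{\mathbb E_g[(\pi-a)_+\mathbf 1\{N=j\}]}{\rho_g},\qquad
\nu_-(j)=\frac{\mathbb E_g[(a-\pi)_+\mathbf 1\{N=j\}]}{\rho_g}.$$
Both are probability laws, because $\mathbb E_g\pi=a$. Each has mean at most $\lambda/\rho$.

Draw $N'$ from $\nu_-$ if $\pi>a$, and from $\nu_+$ if $\pi<a$. Set $N'=0$ if $\pi=a$. Pad to size $\widetilde N=\max\{N,N'\}$, whose mean is at most $\lambda+\lambda/\rho$. By construction,
$$\mathbb E_g[(\pi-a)_+\mathbf 1\{\widetilde N=j\}]
=\rho_g\sum_{\max\{i,i'\}=j}\nu_+(i)\nu_-(i')
=\mathbb E_g[(a-\pi)_+\mathbf 1\{\widetilde N=j\}].$$
Given $(X,C)$, the variable $N'$ is independent of $Y$. So the original coverage indicator satisfies $\mathbb E_g[(B-a)\mathbf 1\{\widetilde N=j\}]=0$. Padding can only increase $B$, which proves (7).

*Step 2: a common size law.* Apply Lemma 2 to all $K$ groups, with $v=\lambda(1+1/\rho)-a$ and $Q=L$. Since $\Gamma_K(L)\ge1$, the common mean is at most $\lambda(1+1/\rho)\Gamma_K(L)$. The new size depends only on the old size and fresh randomness, and coverage can only increase. Hence the first part of (7) is preserved.

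*Step 3: a common joint law.* Consider each size $j$ of positive probability. If $j/L\ge a$, replace every set of size $j$ by a uniformly random one of that size. If $j/L<a$, do so with a group-specific probability that makes the conditional coverage exactly $a$. This is possible by (7).

The coverage at size $j$ is now $\max\{a,j/L\}$ in every group. Thus the joint laws agree, and their common coverage is at least $a$. Finally, return $\varnothing$ with a common probability that lowers coverage to $a$. This preserves equality of the joint laws and does not increase the mean size. ∎

### Proof of Theorem 4

If two laws are within total variation distance $\delta$, then their means of any function with range in an interval of length one differ by at most $\delta$. This applies to the criteria of Lemma 3 and to $u_k$.

**Part (i).** Lemma 3 with $n=K$ gives the lower bound.

For the upper bound, let $k=\min\{L,\lceil w/\delta\rceil\}$, and cut every base set with more than $k$ labels down to $k$. By (1), coverage remains at least $a-\delta$. We still have $\mathbb P_g(N\ge1)\ge a$. Lemma 2 gives a common size law with mean at most $a+w\Gamma_K(k)$. Apply Lemma 1 in the groups whose coverage exceeds $a$. Since $k$ and $Q$ are within constant factors of each other, (F2) and (F3) give $\Gamma_K(k)=(1+o(1))\Lambda_K(Q)$.

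**Part (ii).** Corollary 2 gives the upper bound $1+2\sqrt{wL}$. A second upper bound is $k=\lceil w/\delta\rceil$. To prove it, assume $k<aL$, and cut or pad every base set to size exactly $k$. Apply Lemma 1 where coverage exceeds $a$. By (1), all coverages then lie in $[a-\delta,a]$, so the joint laws are within distance $\delta$. The smaller of the two bounds is $O(R)$.

For the lower bound, apply Lemma 4 with
$$\varepsilon=\frac{32}{R},\qquad k=\Bigl\lfloor\frac{\lambda-1}{2\varepsilon}\Bigr\rfloor,\qquad s=2k,\qquad c=\frac a2.$$
Its conditions hold for large $R$, because $L\ge R^2$. Here $\eta=1/2$ and $c=d\ge1/4$, so the two bracketed coefficients in (2) are at most $10$ and $16$. Since $\delta\le\varepsilon/32$ and $\varepsilon\le1/2$, inequality (2) gives
$$\frac\varepsilon2\le\frac{11t}{L}+\frac{2\varepsilon t}{k}.$$
For large $R$ we have $k\ge(\lambda-1)R/128$. Therefore
$$\frac{16}{R}\le\frac{t}{R^2}\Bigl(11+\frac{8192}{\lambda-1}\Bigr),$$
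and $t=\Omega(R)$. ∎
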